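# How much Hessian error can warm-started one-step Sequential Quadratic Programming tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract**—A variant of Sequential Quadratic Programming (SQP) for input-constrained Model Predictive Control replaces each Quadratic Program (QP) by one projected gradient step, started from the previous step whenever this lowers the QP cost. The heuristic never evaluates the true cost, and it was proposed without a convergence guarantee. We determine the factor by which its Hessian approximation may underestimate the true curvature. The step sizes are arbitrary, subject to fixed positive bounds and to an Armijo condition on the QP with parameter $\sigma\in(0,1/2]$.

Near a strong local minimum with strict complementarity and known active set, the factor is exactly $2/\sqrt{1-\sigma}-1$. For $\sigma=1/2$ this is $2\sqrt2-1$, whereas the factor without the warm start is $2$. For global convergence on strongly convex quadratic costs, with box constraints and a constant Hessian approximation, the factor is exactly $1$.

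## I. INTRODUCTION

Solvers for nonlinear Model Predictive Control (MPC) often save time by using a Gauss–Newton matrix $H$ in place of the true Hessian $A$, and by omitting the merit function. For Sequential Quadratic Programming (SQP) the price is well understood. The full-step method converges locally if $0\prec A\prec2H$, and the constant $2$ cannot be increased [3]. Modifications of SQP for poor Hessian approximations are given in [4], and an acceleration scheme in [5].

Torrisi, Grammatico, Smith and Morari [1] go further and take a single projected gradient step on each Quadratic Program (QP). When this step starts from zero, they obtain local convergence for suitable step sizes, see also [2]. Their fastest version starts from the previous step if a test on the QP cost is passed. This reduces the average computational time in their example by a factor of about twelve, but no guarantee is given for it.

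For a quadratic cost with $H=A$, the heuristic is a momentum method with adaptive restart, close to those in [6], [7]. Linear convergence of gradient-restarted methods is proven in [8]. Those methods use the true gradient at the extrapolated point and step sizes tied to a Lipschitz constant. In [1], the extrapolated gradient, the test and the line search all come from the approximate model. To our knowledge, the effect of the model error on this combination has not been studied.

We therefore ask for the *tolerance* of the method: the largest $c$ such that $0\prec A\prec cH$ guarantees convergence, in every dimension and for all Armijo step sizes bounded away from zero and infinity. Table I gives the answer for an Armijo parameter $\sigma\in(0,1/2]$. The first two rows are elementary, and the last row is the contribution of this paper.

**TABLE I.** Tolerance to the Hessian error.

| Method | Local, under A1–A2 | Global, on quadratic instances |
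|---|---|---|
| Full-step SQP | $2$ | $2$ |
| One step from zero | $1/(1-\sigma)$ | $1/(1-\sigma)$ |
| One step with warm start | $2/\sqrt{1-\sigma}-1$ | $1$ |

The convergence results cover the usual backtracking rules. The matching counterexamples use periodic sequences of trial step sizes, each of which the Armijo rule accepts.

Section II describes the methods and the assumptions. Section III proves local convergence, and Section IV shows that the constant is sharp. Section V settles the global question with an example in which the input bounds are reached. Section VI gives a safeguard and some open points.

## II. SEQUENTIAL QUADRATIC PROGRAMMING AND ITS ONE-STEP VARIANTS

After elimination of the predicted states $x=\psi(u)$, the MPC problem of [1] reads

$$\min_{u\in U}\ J(u):=\tfrac12\psi(u)^\top Q\psi(u)+\tfrac12u^\top Ru,\tag{1}$$

where $U$ is a compact box. At the iterate $u$, the QP has feasible set $U-u$ and cost

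$$q(d):=\nabla J(u)^\top d+\tfrac12d^\top H(u)d,\qquad H(u):=R+\nabla\psi(u)Q\nabla\psi(u)^\top.$$

The local analysis uses only the following assumptions.

**A1.** $J$ is twice continuously differentiable, and $H(\cdot)$ is symmetric and continuous.

**A2.** $u^*$ is a KKT point with strict complementarity, and the initial point $u^{(0)}\in U$ has the same active bounds as $u^*$.

In local statements, $A$ and $H$ denote the restrictions of $\nabla^2J(u^*)$ and $H(u^*)$ to the free variables. We write $\langle x,y\rangle_M:=x^\top My$ and $|x|_M^2:=x^\top Mx$.

A *quadratic instance* is a problem in which $J$ is quadratic with Hessian $A\succ0$, and $H(u)\equiv H\succ0$. Every commuting pair $(A,H)$ arises from an MPC problem of horizon one. To see this, use a common orthonormal eigenbasis, with eigenvalues $a_j$ and $h_j$. Take $Q=I$ and $R=\varrho I$ with $\varrho>0$ small, and give each input two states:

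$$\psi_j(u_j)=b_j(\cos\vartheta_j,\sin\vartheta_j),\qquad b_j^2=L^2+(a_j-\varrho)u_j^2,\qquad b_j\vartheta_j'=\sqrt{h_j-\varrho-(b_j')^2}.$$

For large $L$ this is well defined and smooth on $U$, and it yields the required $J$ and $H$. All our counterexamples have commuting pairs, so they are problems of the form (1) with their actual Gauss–Newton matrices.

### A. Sequential Quadratic Programming

Full-step SQP moves by the minimizer $d$ of the QP, which satisfies $\nabla J(u)^\top d\le-|d|^2_{H(u)}$. On a quadratic instance this gives

$$J(u+d)-J(u)\le-\tfrac12|d|^2_{cH-A}\tag{2}$$

with $c=2$. The same bound holds near $u^*$ up to $o(|d|^2)$. Convergence for $0\prec A\prec2H$ follows, and a scalar example shows that the constant is sharp.

### B. One-step variants

Given an initialization $v^{(i)}$, the method of [1, Section IV] computes

$$d^{(i)}=\Pi_{U-u^{(i)}}\big(v^{(i)}-s^{(i)}\nabla q(v^{(i)})\big),\qquad u^{(i+1)}=u^{(i)}+d^{(i)},\tag{3}$$

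where $\Pi$ is the Euclidean projection and $q$ is formed at $u^{(i)}$. We fix $\sigma\in(0,1/2]$ and make the following assumption.

**B1.** The step sizes lie in an interval $[\underline s,\bar s]\subset(0,\infty)$ and satisfy the Armijo condition [11]

$$q(d)\le q(v)+\sigma\nabla q(v)^\top(d-v).$$

Let us define

$$c_0:=\frac1{1-\sigma},\qquad \kappa:=\sqrt{c_0}-1,\qquad c_*:=2\sqrt{c_0}-1.$$

Then $1<c_*<c_0\le2$, $c_*-1=2\kappa$ and $c_0-c_*=\kappa^2$. With $e:=d-v$, the Armijo condition is equivalent to

$$-\nabla q(v)^\top e\ge\tfrac{c_0}2|e|^2_{H(u)}.\tag{4}$$

It holds automatically if $s\|H(u)\|\le1$.

For $v^{(i)}\equiv0$, (4) gives (2) with $c=c_0$. The scalar case with $sH=2/c_0$ shows that this constant is sharp.

The *warm-started method* takes $v^{(0)}=0$ and

$$v^{(i)}=\begin{cases}\hat v:=\Pi_{U-u^{(i)}}(d^{(i-1)})&\text{if }q(\hat v)<0,\\0&\text{otherwise.}\end{cases}\tag{5}$$

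We call $q(\hat v)$ the *test value*, and the second case a *reset*. A *run* consists of the steps from the start, or from a reset, up to the next reset.

## III. PROOF OF LOCAL CONVERGENCE

**Theorem 3.1:** Let A1, A2 and B1 hold, and assume $0\prec A\prec c_*H$. If $u^{(0)}$ is close enough to $u^*$, then the iterates of (3), (5) converge R-linearly to $u^*$. The neighborhood and the rate are uniform over the step sizes allowed by B1. $\square$

We first remove the constraints. On the active face near $u^*$, the inequality $q(v)\le0$ implies $v=O(|u-u^*|)$. By strict complementarity and $s\le\bar s$, the active variables then stay at their bounds, the projections do not affect the free variables, and

$$|d|=O(|u-u^*|).\tag{6}$$

We can thus work with the free variables only.

Consider the first $m\ge1$ steps of a run, with iterates $u_0,\dots,u_m$. Put $d_0:=0$, $d_k:=u_k-u_{k-1}$, $g_k:=\nabla J(u_k)$ and $H_k:=H(u_k)$. Then

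$$d_{k+1}=d_k-s_kr_k,\qquad r_k:=g_k+H_kd_k.$$

Moreover, $w_k:=-g_k^\top d_k-\frac12|d_k|^2_{H_k}$ is positive for $1\le k<m$. The last step of a run can increase $J$. The next lemma shows that the earlier steps pay for this increase.

**Lemma 3.2:** Under the assumptions of Theorem 3.1, there are $\eta>0$ and a ball $B$ around $u^*$ such that, if $u_0,\dots,u_m\in B$, then

$$J(u_m)-J(u_0)\le-\eta\sum_{k=1}^m|d_k|^2.$$

*Proof:* Below, $o(1)$ tends to zero with the radius of $B$, uniformly in the run and in $m$.

*Step 1: cost balance.* Expanding $J$ at $u_k$ gives

$$2\big(J(u_k)-J(u_{k-1})\big)=-2w_k-|d_k|^2_{A+H}+o(1)|d_k|^2.\tag{7}$$

For the last step, write $v:=d_{m-1}$, $e:=d_m-v$, $r:=r_{m-1}$ and

$$\gamma:=r^\top v=\tfrac12|v|^2_{H_{m-1}}-w_{m-1}\le\big(\tfrac12+o(1)\big)|v|_H^2.\tag{8}$$

Expanding at $u_{m-1}$ and using (4), we find

$$2\big(J(u_m)-J(u_{m-1})\big)\le-2w_{m-1}-(c_0-1)|e|_H^2+|v+e|^2_{A-H}+o(1)(|v|^2+|e|^2).$$

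We add (7) for $1\le k<m$ and eliminate $w_{m-1}$ by (8). This yields

$$2\big(J(u_m)-J(u_0)\big)\le4\gamma-D-F+o(1)\sum_{k=1}^m|d_k|^2,\tag{9}$$

where

$$D:=\sum_{k=1}^{m-2}|d_k|^2_{A+H},\qquad F:=4|v|_H^2-2\langle v,e\rangle_{A-H}+|e|^2_{c_0H-A}.$$

Let $P:=A/c_*$ and $N:=H-P$, which are both positive definite. The choice of $c_*$ completes a square:

$$F=|2v-\kappa e|_P^2+3|v|_N^2+|v+e|_N^2+(c_0-1)|e|_N^2.\tag{10}$$

Hence $D+F$ is at least a fixed positive multiple of $\sum_k|d_k|^2$. By (9), it suffices to prove

$$D+F\ge4.1\,\gamma.\tag{11}$$

We may assume $\gamma>0$, so that $v$ and $e$ are nonzero.

*Step 2: the model gradient has turned.* Since $v=-\sum_{k\le m-2}s_kr_k$ and $r^\top v>0$, there is a largest index $l\le m-2$ with $r^\top r_l<0$. As $e$ is a negative multiple of $r$, and by the maximality of $l$,

$$r_l^\top e>0,\qquad r^\top d_k\ge\gamma\quad\text{for }l<k\le m-1.\tag{12}$$

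We equip $\mathbb R^n\times\mathbb R$ with the norm $\|(x,t)\|^2:=|x|_P^2+t^2$. With $\beta:=\sqrt{c_*+1}$, define

$$Z_k:=c_*(u_{m-1}-u_k)+v,\qquad W_k:=(Z_k,\ \beta|v|_N),\qquad E_k:=(d_k,\ |d_k|_N/\beta).$$

Then $|d_k|^2_{A+H}=\beta^2\|E_k\|^2$. Since $|u_{m-1}-u_k|+|v|=O(\|W_k\|)$, we also have

$$r-g_k=PZ_k+Nv+o(1)\|W_k\|.\tag{13}$$

For $l<k\le m-2$ the test was passed, so $g_k^\top d_k<0$. Therefore (12) and (13) imply

$$\gamma\le\langle W_k,E_k\rangle+o(1)\|W_k\|\|E_k\|.\tag{14}$$

*Step 3: turning dissipates cost.* Let $\theta_k$ be the angle between $W_k$ and $W_k+c_*E_k$. Let $E_\parallel$ be the signed component of $E_k$ along $W_k$, and $E_\perp$ the length of the orthogonal component.

If $E_\parallel\ge0$, then $\theta_k\le c_*E_\perp/\|W_k\|$, and $E_\parallel E_\perp\le\frac12\|E_k\|^2$. If $E_\parallel<0$, then $\theta_k\le\pi c_*\|E_k\|/\|W_k\|$, and the inner product in (14) is negative. In both cases (14) gives

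$$\gamma\theta_k\le\big(\tfrac{c_*}2+o(1)\big)\|E_k\|^2.$$

Let $\phi(W)$ be the minimum of $\pi/2$ and the angle between $W$ and $(e,0)$. Increasing a positive last coordinate of $W$ does not decrease $\phi(W)$. Since $Z_{k-1}=Z_k+c_*d_k$, it follows that $\phi(W_{k-1})\le\phi(W_k)+\theta_k$. Also $W_{m-2}=\beta^2(v,|v|_N/\beta)$, so

$$\phi(W_{m-2})\le\varphi:=\phi\big((v,|v|_N)\big).$$

We sum over $l<k\le m-2$ and use $c_*/(2\beta^2)<1/3$. For small $B$,

$$D\ge3\gamma\big(\phi(W_l)-\varphi\big).\tag{15}$$

The distance from $(v,|v|_N)$ to the ray through $(e,0)$ is $|v|_H\sin\varphi$. Hence (10) and (8) give

$$F\ge3|v|_H^2\sin^2\varphi\ge(6-o(1))\gamma\sin^2\varphi.\tag{16}$$

*Step 4: two cases.* Suppose first that $|d_l|_H+|v|_N\le\frac12\sqrt{c_0}\,|e|_H$. We have

$$(r-g_l)^\top e=r^\top e-r_l^\top e+d_l^\top H_le.$$

By (4), (12) and (13),

$$\langle Z_l,e\rangle_P\le\big(\tfrac12\sqrt{c_0}-\tfrac12c_0+o(1)\big)|e|_H^2+o(1)\|W_l\||e|\le o(1)\|W_l\||e|.$$

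Thus $\phi(W_l)\ge\pi/2-o(1)$. By (15) and (16),

$$D+F\ge\gamma\big(3(\tfrac\pi2-\varphi)+6\sin^2\varphi-o(1)\big).$$

On $[0,\pi/2]$, the function $3(\pi/2-\varphi)+6\sin^2\varphi$ is smallest at $\pi/12$, where it exceeds $4.3$. This proves (11) in the first case.

In the opposite case, let $t:=|2v-\kappa e|_P$. Since $\kappa/\sqrt{c_0}<0.3$,

$$|v|_P\le\tfrac12t+0.3\,(|d_l|_H+|v|_N).$$

The Cauchy–Schwarz inequality gives $|v|_P^2\le0.44\,(t^2+|d_l|_H^2+0.9|v|_N^2)$. Therefore

$$2.1\,|v|_H^2\le t^2+|d_l|_H^2+3|v|_N^2\le D+F,$$

and (11) follows from (8). $\blacksquare$

*Proof of Theorem 3.1:* By (6), a step from a sufficiently small sublevel set of $J$ in $B$ ends in $B$. By Lemma 3.2 and induction, the iterates never leave this sublevel set.

Within a run let $f_k:=J(u_k)-J(u^*)$, which is comparable to $|g_k|^2$. Since $|d_1|\ge\underline s|g_0|$, Lemma 3.2 gives $f_m\le\theta f_0$ for a fixed $\theta<1$.

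Further, $|g_k|=O(|d_k|+|d_{k+1}|)$. By (7), $f_k$ therefore decreases, and contracts by a fixed factor every two steps, up to the index $m-1$. By (6), $f_m=O(f_{m-1})$. After enlarging $\theta<1$, there are constants $C$ and $\bar\theta<1$ with

$$f_m\le\min\{\theta,C\theta^m\}f_0\le\bar\theta^mf_0\qquad\text{for all }m\ge1.$$

Concatenating the runs proves the claim. $\blacksquare$

## IV. SHARPNESS OF THE LOCAL BOUND

**Theorem 4.1:** For every $c>c_*$ there are a diagonal quadratic instance with $A\preceq cH$ and interior minimizer $0$, a vector $\bar u\ne0$ and an integer $T$ with the following property. For each $\mu\in\{1,2\}$ there is a $T$-periodic sequence of positive step sizes such that the warm-started method, started from any multiple of $\bar u$, satisfies the Armijo condition and

$$u^{(i+T)}=-\mu\,u^{(i)}$$

for as long as the projections are inactive. $\square$

The minimizer is therefore unstable, and every neighborhood of it contains cycles. We may assume $c<c_0$. Then SQP and the method without warm start both converge globally on the same instance.

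A run of two steps can gain a little cost while moving cost to a stiffer variable. We chain many such transfers to obtain an arbitrarily large gain, and then return a fixed fraction of the cost to the softest variable.

### A. Paths

Let $A=\operatorname{diag}(a_j)$, $H=\operatorname{diag}(h_j)$ and $J(0)=0$. We call coordinate $j$ a *mode*, with *stiffness* $h_j$ and *ratio* $c_j:=a_j/h_j$. In the variables $z_j:=\sqrt{h_j}\,u_j$ we have $J=\frac12\sum_jc_jz_j^2$, and a step reads

$$r_j=c_jz_j+v_j,\qquad e_j=-sh_jr_j,\qquad d=v+e,\qquad z^+=z+d.$$

Its *margin* in (4) and the subsequent test value are, respectively,

$$\sum_j\big(-r_je_j-\tfrac{c_0}2e_j^2\big),\qquad\sum_j\big(c_jz_j^+d_j+\tfrac12d_j^2\big).\tag{17}$$

A *path* is a finite sequence of complete runs with positive step sizes, positive margins and nonzero test values. Paths can be scaled and concatenated, and they persist under small perturbations.

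For a fixed pattern of resets, each mode is multiplied by a polynomial in the numbers $s_kh_j$, which we call its *multiplier*. This polynomial equals $1$ when all step sizes vanish. A small change of the step sizes therefore makes all multipliers nonzero.

**Lemma 4.2:** Fix a path, and add finitely many modes with fixed positive ratios. There is $\epsilon>0$ such that, for all sufficiently large stiffnesses, the new modes can be given any final values in $[-\epsilon,\epsilon]$ while the same step sizes still form a path. Their initial values are no larger in modulus than their final values.

*Proof:* Consider a new mode of stiffness $h$. By induction, after $k\ge1$ steps its $z$ and $d$ equal the initial value times polynomials in $h$ of degree exactly $k$, with the same leading coefficient. If the final value is $\xi$, all earlier values of $z$ and $d$ are thus $O(\xi/h)$. The mode contributes $O(\xi^2)$ to each quantity in (17). $\blacksquare$

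The next lemma uses the standard small-step limit of a momentum method, compare [9].

**Lemma 4.3:** Let $u(t)$ move with unit speed from $u(0)\ne0$ in the direction $-Au(0)$, until it minimizes $J$ on this line at time $t_1$. If $u(t_1)\ne0$, let it continue as the geodesic of the level set of $J$ given by

$$\ddot u=-\lambda Au,\qquad\lambda=|\dot u|_A^2/|Au|^2.\tag{18}$$

For every $t_2\ge t_1$ at which the curve is defined, there is a path from $u(0)$ to a point arbitrarily close to $u(t_2)$.

*Proof:* Write $\dot J$ for the derivative of $J(u(t))$. Under (18), $\dot J$ is constant. If $t_2>t_1$, switch to (18) slightly before $t_1$, so that this constant is small and negative, and return to $\lambda=0$ at $t_2$. Then $\dot J$ changes sign for the first time shortly after $t_2$. If $t_2=t_1$, simply keep $\lambda=0$.

Approximate this $\lambda(t)$ in $L^1$ by a positive continuous function. The solution of $\ddot u=-\lambda(t)Au$ changes little in $C^1$. So $\dot J$ is still negative until a time close to $t_2$, and positive at a slightly later time.

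Now take $s_0=\tau/|Au(0)|$ and $s_k=\tau^2\lambda(k\tau)$ for $k\ge1$. The recursion

$$d_{k+1}=d_k-s_k(Au_k+Hd_k),\qquad u_{k+1}=u_k+d_{k+1}$$

is a consistent one-step scheme for the pair $(u_k,d_k/\tau)$. As $\tau\to0$, it converges to $(u,\dot u)$ uniformly on bounded intervals, and the test value divided by $\tau$ converges to $\dot J$. Hence the first reset occurs near $u(t_2)$.

A small generic change of the step sizes makes all test values and model gradients nonzero. The margins are then positive, because $s_k\|H\|<1$. $\blacksquare$

### B. Amplification and removal of the cost

We use short steps to cancel a stiff component of the model gradient, so that a long step becomes admissible. This device is familiar from steepest descent [10].

**Lemma 4.4:** For every $\Gamma>0$ there is an instance with distinct stiffnesses, all ratios equal to $c$, and a path from some $z^0$ to some $z^1$ with $J(z^1)\ge\Gamma J(z^0)$. No coordinate of $z^0$ or $z^1$ vanishes, and the stiffest mode carries more than half of $J(z^1)$.

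*Proof:* Start with one mode and the empty path. Suppose a path ends at a point $z$ whose stiffest mode carries more than half of the cost. We extend it to another such point and multiply the cost by a factor greater than $1$ that depends only on $c$ and $\sigma$. The added modes will have arbitrarily small initial values. Iterating, and finally making all multipliers nonzero, proves the lemma.

Normalize $|z|=1$ and the largest stiffness to $1$. Add modes $y$ and $\zeta$ with stiffnesses $\Lambda$ and $\rho\Lambda$. The parameter $\Lambda$ is chosen last, and the two-step runs below are computed in the limit $\Lambda\to\infty$.

*A run that gains cost.* Ignore $\zeta$ for the moment, and let $y\ne0$ be small. Take a step of size $(1+\xi/\Lambda)/((c+1)\Lambda)$. In the limit it leaves the old modes fixed and moves $y$ by $v=-cy/(c+1)$. Its margin is positive and its test value is $-v^2/2<0$.

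After this step, $r_y=-cy\xi/\Lambda$. A second step of size $s$ thus has $e_y=scy\xi$, and we choose $\xi$ so that $e_y=2v/\kappa$. We choose $s$ so that

$$p:=sc^2\sum_{\rm old}h_jz_j^2=\Big(\frac{c_0}2+\frac{c-c_*}4\Big)e_y^2.$$

While the square of the stiffest old coordinate is at least $1/3$, we have $s\le3p$ and $\sum_{\rm old}e_j^2\le sp\le3p^2$. The margin is then $\frac14(c-c_*)e_y^2-O(e_y^4)>0$. Over the two steps, $2J$ increases by at least

$$-2p-4v^2+2(c-1)ve_y+ce_y^2=(c-c_*)\big(2ve_y+\tfrac12e_y^2\big)>0.\tag{19}$$

Identity (7) is exact here, so the second test value is positive and the run ends.

The run multiplies $y$ by $-K$, where $K=(c-1+2c/\kappa)/(c+1)>1$. It multiplies each old mode by $1-sch_j\in(0,1)$.

Repeat it $M$ times, from $|y|=\delta K^{-M}$ to $|y|=\delta$. The second step sizes sum to $O(\delta^2)$. All the estimates therefore remain valid for a small $\delta$ depending only on $c$ and $\sigma$. The last run alone increases $J$ by at least $2\eta$, with $\eta>0$ depending only on $c$ and $\sigma$.

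For $\rho>1$, each of these runs multiplies $\zeta$ by a factor of exact order $\Lambda$. Choose its starting value so that it ends at $\delta/\sqrt\rho$. In the limit it affects only the last step, by $O(1/\rho)$, which is harmless for large $\rho$. For large $M$ and $\Lambda$, Lemma 4.2 supplies the required starting values of $y$ and $\zeta$.

*Collecting the cost in the stiffest mode.* Rescale all stiffnesses by $1/\Lambda$ and all step sizes by $\Lambda$. Follow the curve of Lemma 4.3. As $\Lambda\to\infty$, the $y$ and $\zeta$ components of its initial gradient $g$ tend to $c\delta$ in modulus, and the others tend to zero. The straight segment loses

$$\frac{|g|^4}{2|g|_A^2}\to\frac{2c\delta^2}{1+\rho}.$$

Fix $\rho$ so large that this limit is less than $\eta/2$. The geodesic loses nothing.

Differentiation shows that $I:=|Au|^2|\dot u|_A^2$ is constant under (18); this is Joachimsthal's classical integral. Since $\rho\ne1$, its value at $t_1$ has a positive limit as $\Lambda\to\infty$. Since $|Au|$ is bounded uniformly in $\Lambda$,

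$$\lambda=I/|Au|^4\ge\lambda_0>0$$

along the geodesic, with $\lambda_0$ independent of $\Lambda$.

Every coordinate solves $\ddot u_j=-\lambda a_ju_j$, with $\lambda=0$ before $t_1$, and $\dot u_j(0)=-a_ju_j(0)/|g|$. By Sturm comparison, the stiffest old coordinate vanishes at a finite time, before any other nonzero old coordinate does. Until then, all old coordinates are nonincreasing in modulus.

Again by Sturm comparison, $y$ vanishes on the geodesic within a further time $t_1+\pi/\sqrt{c\lambda_0}=O(1)$. During this time the old variables $z_j$ change by $O(\Lambda^{-1/2})$, because the speed is one.

At that point, the cost outside $\zeta$ is at most $o(1)$ plus the cost that $z$ had outside its stiffest mode. This is less than $J(z)/2$ for large $\Lambda$. The total cost exceeds $J(z)+\eta$. Lemma 4.3 completes the extension. $\blacksquare$

**Lemma 4.5:** Let the stiffnesses be distinct and all ratios equal to $c$. From any point with no zero coordinate there is a path to the origin made of one-step runs. For each $j$, exactly one of its step sizes equals $1/a_j$.

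*Proof:* Write $s=\theta/\nu$, where $\nu:=|g|_A^2/|g|^2$ and $g=Au$. The step is a one-step path exactly when

$$\frac{2c}{2c+1}<\theta<\frac{2c}{c_0}.$$

This interval contains $[0.8,1.8]$, because $c<2$ and $2c_*/c_0\ge2\sqrt2-1$.

Let $a$ be the largest $a_j$ among the nonzero modes. While $\nu<0.8a$, take steps with $\theta\in[1.7,1.8]$, avoiding all the sizes $1/a_j$. These steps decrease $J$, but multiply the modulus of that mode by at least $1.125$. So after finitely many steps $\nu\ge0.8a$.

The step $s=1/a$ is then admissible and annihilates the mode. Repeat with the remaining modes. $\blacksquare$

### C. Closing the orbit

*Proof of Theorem 4.1:* Take the path of Lemma 4.4 with $\Gamma$ a large absolute constant, and call its modes *old*. We add a storage mode $\omega$, of ratio $\alpha$ and stiffness $\Lambda$, and a soft mode $x$, of ratio $1$ and stiffness $\varepsilon$. We choose $\alpha$ small, then $\Lambda$ large, and $\varepsilon$ small last.

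*Step 1: storing the cost.* Let $g$ be the old gradient at $z^1$, and let $\chi\in[1,2]$. By Lemma 4.2, we can give $\omega$ the value $-b/(\alpha\Lambda)$ there, where $\alpha b^2=\chi|g|_A^2$.

As $\Lambda\to\infty$, the steepest descent line tends to $z_j=(1-ta_j)z_j^1$, $\omega=bt$. At its minimizer,

$$t=\frac{|g|^2}{(1+\chi)|g|_A^2},\qquad\alpha\omega^2=\frac{\chi}{(1+\chi)^2}\,\frac{|g|^4}{|g|_A^2}\ge\frac29J(z^1).$$

The inequality holds because the stiffest old mode carries more than half of the cost. The old part $z^2$ of this minimizer does not depend on $\alpha$. Choose $\chi$ so that $z^2$ has no zero coordinate.

Scale the construction so that $\alpha\omega^2=1$ at this point. Then $|z^0|^2=O(1/\Gamma)$, also after the initial value of $\omega$ is included in $z^0$. By Lemma 4.3, the path extends to a point arbitrarily close to the minimizer.

*Step 2: removing the old modes.* Take the steps that Lemma 4.5 provides for $z^2$, and precede each by a step of size

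$$s_\omega:=\frac1{(1+\alpha)\Lambda}.$$

This short step moves $\omega$ by $v=-\alpha\omega/(1+\alpha)$ and makes $r_\omega=0$ exactly. For large $\Lambda$ its margin is positive, its test value is close to $-v^2/2<0$, and it changes the old modes by $O(1/\Lambda)$.

In the following step, $\omega$ contributes nothing to the margin and $O(\alpha)$ to the test value. Over the two steps it is multiplied by $(1-\alpha)/(1+\alpha)$. The number of steps is independent of $\alpha$. For small $\alpha$ we therefore obtain a path of two-step runs, at the end of which $\alpha\omega^2$ is as close to $1$ as desired.

The multiplier of old mode $j$ over such a run is affine in the second step size, and its root tends to $1/a_j$ as $\Lambda\to\infty$. Replace the step size $1/a_j$ by this root $t_j^*$. All old modes then end at exactly zero, and their multipliers over the other runs remain nonzero.

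*Step 3: lifting the soft mode.* Give $x$ the initial value $1/34$. In the limit $\varepsilon\to0$ it stays fixed so far, and a step of size $\tau/\varepsilon$ acts on it by $e_x=-\tau r_x$.

Take the step $s_\omega$, then the step $34\alpha/\varepsilon$, and then steps of size zero until a reset occurs. The second step has $e_\omega=0$, $e_x=-\alpha$ and a positive margin. After $k\ge2$ steps, put $t=\alpha k$. Up to errors that are as small as desired,

$$\sqrt\alpha\,|\omega|=1-t,\qquad x=\tfrac1{34}-t,\qquad\frac{\text{test value}}{\alpha}=2t-\tfrac{18}{34}.$$

The reset therefore occurs with $x$ close to $-8/34$.

Slightly change the coefficient $34\alpha$ so that no test value vanishes, and replace the zero step sizes by tiny positive ones. Their margins are positive, since $r_\omega\ne0$ after the second step.

Next apply Lemma 4.3 to the mode $\omega$ alone. This makes $|\omega|$ as small as desired and, in the limit $\varepsilon\to0$, leaves $x$ fixed. We arrange that all multipliers of this run are nonzero.

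*Step 4: the last run.* Take two steps, of sizes $(1+\xi\varepsilon)s_\omega$ and $\tau/\varepsilon$. For small $\varepsilon$, the first has a positive margin and a negative test value, and it gives $r_\omega=-\alpha\omega\xi\varepsilon$. The second has $e_\omega=\tau\Lambda\alpha\omega\xi$ and, in the limit, multiplies $x$ by $1-\tau$.

Choose $\tau=\tau^*$, close to $1-\mu/8\in[3/4,7/8]$, so that $x$ ends at $-\mu/34$. Choose $\xi=\xi^*$ so that $\omega$ ends at $-\mu$ times its initial value.

In the last step, $x$ contributes at least $\tau(1-\tau)x^2$ to the margin and $\tau(\frac32\tau-1)x^2$ to the test value. Both exceed a positive absolute constant.

*Step 5: exact closure.* Let the annihilating step sizes $t_j$, as well as $\xi$ and $\tau$, vary. Denote the multipliers over the whole construction by $M_j$, $M_\omega$ and $M_x$. We want to solve

$$M_x=-\mu,\qquad M_\omega=-\mu,\qquad\varepsilon^2M_j=-\mu\varepsilon^2\quad\text{for all old }j.\tag{20}$$

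The left-hand sides are polynomials in $(t,\xi,\tau,\varepsilon)$. Exactly two steps are of order $1/\varepsilon$, and

$$\varepsilon^2M_j=(t_j-t_j^*)\,G_j(t,\xi,\tau,\varepsilon),\qquad G_j(t^*,\xi^*,\tau^*,0)\ne0.$$

Indeed, the runs containing these two steps have multipliers of exact order $1/\varepsilon$ on each old mode. This is because $s_\omega(c+1)h_j\ne1$, and the tiny steps in Step 3 merely repeat the preceding displacement up to a small error. The remaining factors are nonzero by construction.

At $\varepsilon=0$, the point $(t^*,\xi^*,\tau^*)$ solves (20). The Jacobian with respect to $(\tau,\xi,t)$ is triangular with nonzero diagonal. The implicit function theorem gives a solution for small $\varepsilon>0$, with $t_j-t_j^*=O(\varepsilon^2)$.

The old modes are now $O(\varepsilon^2)$ after Step 2, and $O(\varepsilon)$ from then until the last step. Hence all earlier margins and test values keep their strict signs. In the last step, the modes other than $x$ contribute $O(|z^0|^2+\omega^2)+o(1)$ to (17), with absolute constants. By Step 4 and the choice of $\Gamma$, this step has a positive margin and is followed by a reset.

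We have obtained a path that multiplies its initial point by $-\mu$. The same small $\varepsilon$ serves for both values of $\mu$. By homogeneity, the path can be repeated indefinitely. $\blacksquare$

## V. EXAMPLE: CYCLING ALONG THE INPUT BOUNDS

Identity (7) links the test to the step just taken. This link is lost when the projection in (5) shortens that step, and the tolerance then drops to $1$.

**Theorem 5.1:** Consider the warm-started method on quadratic instances, under B1.

(i) If $A\prec H$, the iterates converge to the minimizer from every $u^{(0)}\in U$.

(ii) For every $c>1$ there are an instance with $A=cH$ and an interior minimizer, an initial point, and a periodic sequence of step sizes taking two values, such that the iterates return infinitely often to small neighborhoods of two opposite vertices of $U$. $\square$

*Proof:* (i) Since $q(d)\le q(v)\le0$, inequality (2) holds with $c=1$. Thus $d^{(i)}\to0$ and $|v^{(i)}|\le|d^{(i-1)}|\to0$. By (3) and B1, every accumulation point is a fixed point of a projected gradient step, and is therefore the minimizer.

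(ii) Choose an even $n>4$ with $3/n<1-1/c$, and an orthonormal basis $f_0,\dots,f_{n-1}$ of $\mathbb R^n$. Put $\xi_k:=1-2k/n$ and

$$y_0:=f_0,\qquad y_k:=\xi_kf_0+\rho_kf_k\quad(0<k<n),\qquad y_n:=-f_0.$$

Here $\rho_k>0$ is chosen so that $|y_k|^2=1-3/n$ for $1\le k\le n/2$, and $|y_k|=1$ for $k>n/2$. The differences $\Delta_k:=y_k-y_{k-1}$ are linearly independent, and

$$-y_0^\top\Delta_1>|\Delta_1|^2,\qquad|y_k|^2-|y_{k-1}|^2<(1-1/c)|\Delta_k|^2\quad(2\le k\le n).\tag{21}$$

The first inequality reads $2/n>1/n$. In the second, the left side vanishes except at $k=n/2+1$, where it equals $3/n$ and $|\Delta_k|^2\ge1$.

Perturb $\xi_1,\dots,\xi_{n-1}$ so that $(\xi_k)$ becomes strictly convex, remains decreasing, and (21) still holds. With $\Delta_{n+1}:=0$, the vectors $b_j:=\Delta_j-\Delta_{j+1}$ then satisfy $y_0^\top b_j<0$. Put $\beta_j:=(-y_0^\top b_j)^{1/2}$, let $B$ have columns $b_j/\beta_j$, and define

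$$J(u):=\tfrac12|Bu|^2,\qquad H:=B^\top B/c,\qquad U:=\{u:\ |u_j|\le j\beta_j/2\}.$$

Let $u^0$ be the lower vertex of $U$, and set $u_j^k:=u_j^0+\beta_j\min\{k,j\}$. Then $Bu^k=y_k$, $u^n=-u^0$ and $\nabla J(u^0)=-(\beta_j)_j$.

A step of size $1$ from $u^0$ reaches $u^1$, and satisfies (4) strictly by (21). The next $n-1$ steps, taken with size zero, visit $u^2,\dots,u^n$. Indeed, the projected previous step at $u^{k-1}$ is $u^k-u^{k-1}$, and (21) says that its test value is negative.

Now use the first step size $1+\eta$, with $\eta>0$ small. Let the initial pair $(u,v)$ be any feasible pair within distance $\delta\ll\eta$ of $(u^0,0)$. The strict inequalities persist. Coordinate $j$ advances by more than $\beta_j$ per step until it meets its upper bound. After $n$ steps the iterate is therefore exactly $-u^0$, and the next projected step $\hat v$ is exactly zero.

Finally, replace the zero step sizes by a small $\epsilon\in(0,1/\|H\|]$, for which (4) is automatic. By uniform continuity, the pair $(u,v)$ after $n$ steps lies within distance $\delta$ of $(-u^0,0)$, whatever the outcome of the last test. The problem is symmetric under $u\mapsto-u$, so the argument repeats indefinitely. $\blacksquare$

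## VI. OUTLOOK AND CONCLUSION

Under A1, A2 and B1, the warm start of [1] is locally linearly convergent when $0\prec A\prec(2/\sqrt{1-\sigma}-1)H$, and no larger constant is valid. When input bounds are reached along the way, an arbitrarily small underestimate of the curvature can prevent convergence.

The lost tolerance can be recovered without evaluating $J$. After computing $d$, check whether $q(d)\le\sigma\nabla J(u)^\top d$, and recompute the step from $v=0$ if not. Every step then satisfies (2) with $c=c_0$. The proof of Theorem 5.1(i) gives global convergence on quadratic instances with $A\prec c_0H$. We have not examined how this safeguard affects the speed-up reported in [1].

The dimension of our counterexamples grows as $c$ approaches the threshold, and their trial step sizes vary with the iteration. The tolerance may be larger in a fixed dimension, or for one particular backtracking rule. Determining it in those cases remains open.
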